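\documentclass[notitlepage,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,amsthm}
\usepackage[letterpaper]{geometry}
\newcommand{\bb}{\mathbb B}
\newcommand{\be}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Rm}{\underline{\mathbb R}}
\newcommand{\G}{\mathscr G}
\newcommand{\PP}{\mathscr P}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator{\scl}{scl}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Hahn--Banach for semigroups; transfer to Banach spaces]
{A Hahn--Banach theorem for arbitrary semigroups,\\
and transfer of lengths from\\
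normed (non-abelian) semigroups to Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A semigroup with a translation-invariant metric is normed if its length
function $|g|=d(g,g^2)$ satisfies $|g^n|=n|g|$. Normed groups are
subgroups of Banach spaces, whereas normed semigroups can be highly
non-commutative. We show that their lengths never detect this: every
normed semigroup has a length-preserving, $1$-Lipschitz homomorphism
into a Banach space. This map need not be injective. It can be chosen
isometric exactly when $d(g^2,h^2)=2d(g,h)$ for all $g,h$.

The result follows from a Hahn--Banach theorem valid on every semigroup.
A function $p$ with $p(x^2)=2p(x)$ and $p(xy)\leqslant p(x)+p(y)+c$ is a
pointwise maximum of $[-\infty,\infty)$-valued homogeneous
quasimorphisms of defect at most $c$. In particular, a submultiplicative
spectral radius is permutable on any semigroup in a Banach algebra.

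For groups, we find two sharp stable forms of the Polymath theorem on
homogeneous length functions:
(i)~if $|g^2|\geqslant 2|g|-c$ for all $g$, then commutators have length
at most $2c$; and
(ii)~if $|g^n|\geqslant\kappa n|g|$ for all $g,n$ and some $\kappa>1/2$,
then the group is abelian.
\end{abstract}
\maketitle

\section{Introduction}

The norm of a Banach space is subadditive and homogeneous. Both
properties make sense on any group, and there they force a Banach space
to be present. We start with this fact, in the terminology of Khare and
Rajaratnam \cite{KR}.

\begin{definition}\label{Dnormed}
A \textit{metric semigroup} is a semigroup $\G$ with a metric $d$ such
that $d(ag,ah)=d(g,h)=d(ga,ha)$ for all $a,g,h\in\G$. The
\textit{length} of $g$ is $|g|:=d(g,g^2)$; in a monoid this is $d(1,g)$.
One calls $\G$ \textit{normed} if $d(g,g^{n+1})=n|g|$, or equivalently
$|g^n|=n|g|$, for all $g\in\G$ and $n\geqslant1$.
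\end{definition}

\begin{theorem}[Polymath \cite{Po}; see also \cite{CSC,KR}]\label{Tpoly}
Every normed metric group is abelian, and is isometrically isomorphic to
an additive subgroup of a real Banach space.
\end{theorem}

In \cite{KR} this is used as a \textit{transfer principle}: results on
norms of sums of random vectors pass unchanged to normed groups. For
semigroups, that paper assumes commutativity, and with good reason. As
noted in \cite{Po}, a free monoid with the edit distance is normed, so
Theorem~\ref{Tpoly} is false without inverses.

In that example, however, the length of a word is its number of letters,
which is a homomorphism to $\R$. The metric sees the order of the
letters, but the length does not. Since the inequalities one wants to
transfer are mostly about lengths, we ask:
\textit{can the length of a product in a normed semigroup depend on the
order of the factors? Or is it always the norm of a sum of vectors?}
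To our knowledge this question has not been considered. The answer is
as follows.

\begin{theorem}\label{Tintro}
For every normed metric semigroup $\G$, abelian or not, there are a real
Banach space $\bb(\G)$ and a $1$-Lipschitz homomorphism
$\Phi:\G\to(\bb(\G),+)$ such that
\[
|g_1g_2\cdots g_n|=\|\Phi(g_1)+\cdots+\Phi(g_n)\|,
\qquad\forall n\geqslant1,\ g_1,\dots,g_n\in\G.
\]
\end{theorem}

For a group, a length-preserving homomorphism is an isometry, so this
contains Theorem~\ref{Tpoly}. For a semigroup one cannot ask for an
isometry, even in the abelian case (Example~\ref{Xgraded}). Thus the
isometric embedding of abelian normed semigroups stated in
\cite[Theorem~3.3]{KR} needs a stronger hypothesis than
Definition~\ref{Dnormed}. Proposition~\ref{Piso} gives the exact one.

We now describe the other results. The main tool, Theorem~\ref{Thb}, is
a Hahn--Banach theorem for arbitrary semigroups. Such theorems are
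classical for abelian semigroups \cite{Kau,Fu}, and have been obtained
under weak commutativity or amenability assumptions \cite{GK,CSC}.
Theorem~\ref{Thb} makes no assumption on the semigroup. It also allows
an error $c$ in the triangle inequality, and then produces
quasimorphisms whose defect is at most the same $c$. A special case is
Bavard's duality theorem \cite{Ba} for perfect groups. We deduce a
version of Theorem~\ref{Tintro} with an additive error
(Theorem~\ref{Ttransfer}). We also deduce that a submultiplicative
spectral radius is permutable, which Longstaff and Radjavi \cite{LR}
proved for special classes of Hilbert space operators.

The method gives new information for groups as well
(Theorem~\ref{Tgroups}). It is shown in \cite{Po} that a subadditive
real function with $f(x^2)\geqslant2f(x)-c$ is at most $5c$ on
commutators. We obtain the optimal bound $2c$. We also show that a group
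with $|g^n|\geqslant\kappa n|g|$ for all $g,n$ is abelian if
$\kappa>1/2$, while the free group on two generators has such a metric
with $\kappa=1/2$. Theorem~\ref{Tpoly} is the case $\kappa=1$.

Everything rests on one inequality, Lemma~\ref{Lkey}. Its proof strips a
long power from both ends, an idea taken from \cite{Po}. There the two
stripped pieces are estimated separately, and a random walk argument
completes the proof. Here they are kept together, which removes the need
for inverses and for the random walk. We do not use Theorem~\ref{Tpoly}.

\section{A Hahn--Banach theorem for arbitrary semigroups}\label{Shb}

Throughout, $\G$ is a nonempty semigroup, written multiplicatively, and
$c\geqslant0$. Functions take values in $\Rm:=[-\infty,\infty)$, on
which addition is continuous. For $s,t\in\Rm$ we write $s\approx_ct$ if
$s\leqslant t+c$ and $t\leqslant s+c$. This relation is preserved under
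limits.

\subsection{Subadditive functions and metric semigroups}

We will repeatedly use Fekete's lemma: if $a_n\in\Rm$ and
$a_{m+n}\leqslant a_m+a_n+C$ for a real constant $C$, then $a_n/n$
converges in $\Rm$.

\begin{definition}
A function $f:\G\to\Rm$ is \textit{subadditive} if
$f(xy)\leqslant f(x)+f(y)$, and \textit{cyclic} if $f(xy)=f(yx)$, for
all $x,y\in\G$. For subadditive $f$, set
$\bar f(x):=\lim_nf(x^n)/n$.
\end{definition}

Clearly $\bar f\leqslant f$ and $\bar f(x^n)=n\bar f(x)$. The first
inequality in \eqref{Ekey} below is the key to the paper.

\begin{lemma}\label{Lkey}
Suppose $f:\G\to\Rm$ is subadditive and cyclic. Then for all
$u,v,w\in\G$,
\begin{gather}
f(uwv)\leqslant f(uv)+f(w),\label{Einsert}\\
2\bar f(uv)\leqslant f(u^2v^2)\leqslant2f(uv).\label{Ekey}
\end{gather}
\end{lemma}

\begin{proof}
We have $f(uwv)=f(vuw)\leqslant f(vu)+f(w)$, which is \eqref{Einsert}.
The choice $w=uv$ gives the second inequality in \eqref{Ekey}. For the
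first, let $w_n:=(uv)^nu(vu)^n$, with $w_0:=u$. Since
$w_n=(uv)\,w_{n-1}\,(vu)$, the inequality \eqref{Einsert} yields
\[
f(w_n)\leqslant f(uv\cdot vu)+f(w_{n-1})=f(u^2v^2)+f(w_{n-1}).
\]
But $w_nv=(uv)^{2n+1}$. Hence
$f((uv)^{2n+1})\leqslant nf(u^2v^2)+f(u)+f(v)$. Divide by $n$ and let
$n\to\infty$.
\end{proof}

\begin{cor}\label{Cdefect}
If $f$ is subadditive and cyclic, and $f\leqslant\bar f+c$, then
$\bar f(uv)\leqslant\bar f(u)+\bar f(v)+c$ for all $u,v\in\G$.
\end{cor}

\begin{proof}
By \eqref{Ekey}, $\bar f(uv)\leqslant\frac12\bar f(u^2v^2)+\frac c2$.
Iterating, for $n$ a power of $2$ we get
\[
\bar f(uv)\leqslant\frac{\bar f(u^nv^n)}n+c
\leqslant\frac{f(u^n)+f(v^n)}n+c.
\]
Now let $n\to\infty$.
\end{proof}

These results apply to the length function of any metric semigroup.
Indeed, as in \cite[Proposition~2.3]{KR}, translation-invariance gives
\[
d(a,ga)=d(ga,g^2a)=|g|=d(ag,ag^2)=d(a,ag),\qquad\forall a,g\in\G.
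\]
Therefore $|gh|\leqslant d(a,ag)+d(ag,agh)=|g|+|h|$, and
$|gh|=d(g,ghg)=|hg|$. The triangle inequality also gives
\begin{equation}\label{Elip}
\bigl||g|-|h|\bigr|\leqslant d(ag,ah)=d(g,h),\qquad
d(g^n,h^n)\leqslant n\,d(g,h).
\end{equation}

\subsection{The Hahn--Banach theorem}

\begin{definition}
A function $p:\G\to\Rm$ is \textit{$c$-sublinear} if
\[
p(x^2)=2p(x),\qquad p(xy)\leqslant p(x)+p(y)+c,\qquad\forall x,y\in\G.
\]
A function $\varphi:\G\to\Rm$ is \textit{$c$-additive} if
\[
\varphi(x^2)=2\varphi(x),\qquad
\varphi(xy)\approx_c\varphi(x)+\varphi(y),\qquad\forall x,y\in\G.
\]
\end{definition}

Thus the $0$-additive functions are the homomorphisms into $(\Rm,+)$. On
a group, the real-valued $c$-additive functions are the usual
\textit{homogeneous quasimorphisms of defect at most $c$}; see
\cite{Ca}.

\begin{theorem}[Hahn--Banach]\label{Thb}
Let $\G$ be any semigroup and let $p:\G\to\Rm$ be $c$-sublinear. For
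every $g\in\G$ there is a $c$-additive function $\varphi:\G\to\Rm$ with
$\varphi\leqslant p$ and $\varphi(g)=p(g)$. Consequently, the
$c$-sublinear functions are exactly the pointwise maxima of families of
$c$-additive functions.
\end{theorem}

\begin{remark}
The value $-\infty$ is needed even for abelian $\G$ and real-valued $p$.
Take $p(m,n)=-\sqrt{mn}$ on $\Z_{\geqslant0}^2$, with $c=0$ and
$g=(1,0)$. Then $\varphi(0,1)=\varphi(m,1)\leqslant-\sqrt m$ for all
$m$. On a group, by contrast, $\varphi$ is real-valued as soon as
$\varphi(g)$ is finite, because
$\varphi(g)\leqslant\varphi(x)+\varphi(x^{-1}g)+c$.

On a perfect group, stable commutator length is $\frac12$-sublinear.
Theorem~\ref{Thb} then gives a homogeneous quasimorphism of defect at
most $\frac12$ with $\varphi(g)=\scl(g)$, which is the nontrivial half
of Bavard duality \cite{Ba}.
\end{remark}

The proof has three parts. We first show that $p$ changes by at most
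$2c$ when two factors of a product are exchanged. This lets us pass from
$p$ to a $0$-sublinear function on an abelian monoid, where a classical
argument applies.

\begin{prop}\label{Pswap}
Let $p:\G\to\Rm$ be $c$-sublinear.
\begin{enumerate}
\item $p$ is cyclic, and $p(x^n)=np(x)$ for all $x\in\G$ and
$n\geqslant1$.
\item For all $x,y,w_1,w_2,w_3\in\G$, where any of the $w_i$ may be
absent,
\begin{equation}\label{Eswap}
p(w_1\,x\,w_2\,y\,w_3)\approx_{2c}p(w_1\,y\,w_2\,x\,w_3).
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Adjoin a new identity $1$ to $\G$ and set $p(1):=0$. Then $p$ is still
$c$-sublinear, and an absent $w_i$ can be read as $1$. The function
$f:=p+c$ is subadditive. Computing $\bar f$ along powers of $2$ shows
that $\bar f=p$, whence $p(x^n)=np(x)$. Next,
\[
(n+1)p(xy)=p(x(yx)^ny)\leqslant np(yx)+p(x)+p(y)+2c.
\]
Letting $n\to\infty$ gives $p(xy)\leqslant p(yx)$, and (1) follows by
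symmetry.

Lemma~\ref{Lkey} now applies to $f$, and \eqref{Ekey} becomes
\begin{equation}\label{Edouble}
p(u^2v^2)\approx_c2p(uv).
\end{equation}
Since $u^{m+n}v^{m+n}=u^m(u^nv^n)v^m$, the limit
\[
\Lambda(u,v):=\lim_{n\to\infty}\frac{p(u^nv^n)}n
\]
exists by \eqref{Einsert} and Fekete's lemma. Iterate \eqref{Edouble}
along powers of $2$. The errors add up to $\frac c2+\frac c4+\cdots=c$,
so
\[
\Lambda(u,v)\approx_cp(uv).
\]

For any $x,y,s,t$ we have
$(xs)^{n+1}(yt)^{n+1}=x\cdot(sx)^n\cdot sy\cdot(ty)^n\cdot t$. By
subadditivity and \eqref{Einsert},
\[
f\bigl((xs)^{n+1}(yt)^{n+1}\bigr)\leqslant
f\bigl((sx)^n(ty)^n\bigr)+f(x)+f(sy)+f(t).
\]
Thus $\Lambda(xs,yt)\leqslant\Lambda(sx,ty)$, and equality holds by
symmetry. It follows that
\[
p(xsyt)\approx_{2c}p(sxty)=p(ysxt).
\]
Take $s=w_2$ and $t=w_3w_1$, and use cyclicity, to get \eqref{Eswap}.
\end{proof}

Let $\PP$ be the free abelian monoid on the set $\G$. Its elements are
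the finite formal sums of symbols $\gen x$, $x\in\G$. The next
construction is modelled on the extension of stable commutator length to
chains. The last step of its proof is an inverse-free form of the
standard fact that $(xy)^{2m}$ and $x^{2m}y^{2m}$ differ by $m$
commutators. See \cite[Chapter~2]{Ca} for both.

\begin{prop}\label{Pchain}
Let $p:\G\to\Rm$ be $c$-sublinear. The formulas $L(0):=0$ and
\begin{equation}\label{EL}
L(\gen{x_1}+\cdots+\gen{x_k}):=
\lim_{n\to\infty}\frac{p(x_1^n\cdots x_k^n)}n
\end{equation}
define a $0$-sublinear function $L:\PP\to\Rm$. For all $x,y\in\G$ and
$b\in\PP$, we have $L(\gen x)=p(x)$ and
\begin{equation}\label{Erel}
L(b+\gen{x^2})=L(b+2\gen x),\qquad
L(b+\gen{xy})\approx_cL(b+\gen x+\gen y).
\end{equation}
\end{prop}

\begin{proof}
Put $W_n:=x_1^n\cdots x_k^n$. The words $W_{m+n}$ and $W_mW_n$ consist
of the same $2k$ blocks $x_i^m,x_i^n$, so at most $2k$ exchanges turn
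one into the other. By \eqref{Eswap},
\[
p(W_{m+n})\leqslant p(W_m)+p(W_n)+(4k+1)c,
\]
and the limit in \eqref{EL} exists. Reordering the $x_i$ takes at most
$k$ exchanges, whatever $n$ is, so the limit does not depend on the
order. Subadditivity of $L$ is immediate. Listing each $x_i$ twice in a
row shows that $L(2a)=2L(a)$. The identity $L(\gen x)=p(x)$ and the
first relation in \eqref{Erel} are also clear.

For the second relation, exchange the two bracketed blocks in
\[
x^jy^j(xy)^2=x^j\,[y^j]\,xy\,[x]\,y.
\]
The result is $x^{j+2}y^{j+2}$. So for odd $n$, the word $(xy)^n$
becomes $x^ny^n$ after $(n-1)/2$ exchanges. If $W_n$ is the (possibly
empty) word attached to $b$, then \eqref{Eswap} gives
\[
p(W_n(xy)^n)\approx_{(n-1)c}p(W_nx^ny^n).
\]
Divide by $n$ and let $n\to\infty$.
\end{proof}

It remains to treat abelian monoids. We use the classical method of
minimal sublinear functions (see e.g.\ \cite{Fu}). We include the
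argument because we need to know that the additive function is a limit
of increments of $L$. For a function $M$ on an abelian monoid and a
point $b$ with $M(b)>-\infty$, write
\[
M^b(a):=M(b+a)-M(b).
\]

\begin{lemma}\label{Labelian}
Let $(A,+,0)$ be an abelian monoid, and let $L:A\to\Rm$ be $0$-sublinear
with $L(0)=0$. Let $\mathscr H$ be the closure of
$\{L^b:L(b)>-\infty\}$ in the topology of pointwise convergence. If
$L(a_0)>-\infty$, then $\mathscr H$ contains a homomorphism $M:A\to\Rm$
with $M(0)=0$, $M\leqslant L$ and $M(a_0)=L(a_0)$.
\end{lemma}

\begin{proof}
Every $M\in\mathscr H$ satisfies $M(0)=0$ and $M\leqslant L$. If
$M\in\mathscr H$ and $M(b)>-\infty$, then $M^b\in\mathscr H$. Indeed, if
a net $L^{b_\alpha}$ converges to $M$, then eventually
$L(b_\alpha+b)>-\infty$, and $L^{b_\alpha+b}=(L^{b_\alpha})^b$ converges
to $M^b$.

Suppose in addition that $M$ is $0$-sublinear. By
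Proposition~\ref{Pswap}(1), $M^{nb}(a)=M(nb+a)-nM(b)$. This is
non-increasing in $n\geqslant0$, so it has a limit
$\partial_bM\in\mathscr H$ with $\partial_bM\leqslant M$. We have
$M^{2nb}(a+a')\leqslant M^{nb}(a)+M^{nb}(a')$, with equality if $a=a'$.
Hence $\partial_bM$ is $0$-sublinear. Since
$M^{nb}(a+b)=M^{(n+1)b}(a)+M(b)$, we also have
\begin{equation}\label{Ederiv}
\partial_bM(a+b)=\partial_bM(a)+M(b),\qquad\forall a\in A.
\end{equation}

Let $\mathscr K$ be the set of $0$-sublinear $M\in\mathscr H$ such that
$M(a+a_0)=M(a)+L(a_0)$ for all $a\in A$. This set is closed, and is
stable under the operations $\partial_b$. It contains
$\partial_{a_0}L$, by \eqref{Ederiv} applied to $L=L^0$. The pointwise
infimum of a chain in $\mathscr K$ is the limit of a decreasing net, and
so lies in $\mathscr K$. By Zorn's lemma, $\mathscr K$ has a minimal
element $M$.

If $M(b)>-\infty$, minimality forces $\partial_bM=M$, and \eqref{Ederiv}
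says that $M(a+b)=M(a)+M(b)$ for all $a$. If $M(b)=-\infty$, the same
identity follows from subadditivity. Finally, $M(a_0)=L(a_0)$ because
$M\in\mathscr K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thb}]
If $p(g)=-\infty$, take $\varphi\equiv-\infty$. Otherwise apply
Lemma~\ref{Labelian} to the function $L$ of Proposition~\ref{Pchain},
with $a_0=\gen g$, and set $\varphi(x):=M(\gen x)$. Then
$\varphi\leqslant p$ and $\varphi(g)=p(g)$. The relations \eqref{Erel}
pass to each $L^b$, and so to the limit $M$. Since $M$ is additive, they
say that $\varphi(x^2)=2\varphi(x)$ and
$\varphi(xy)\approx_c\varphi(x)+\varphi(y)$. Conversely, a pointwise
maximum of $c$-additive functions is clearly $c$-sublinear.
\end{proof}

\begin{remark}\label{Rlimit}
When $p(g)>-\infty$, the function $\varphi$ just constructed is a
pointwise limit of functions $x\mapsto L(b+\gen x)-L(b)$. It therefore
inherits every closed condition that these functions share.
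\end{remark}

\section{The transfer principle for normed semigroups and its
applications}\label{Stransfer}

We return to metric semigroups, now allowing an additive error in
Definition~\ref{Dnormed}.

\begin{definition}
A metric semigroup $\G$ is \textit{normed up to $c$} if
$|g^n|\geqslant n(|g|-c)$ for all $g\in\G$ and $n\geqslant1$.
\end{definition}

For $c=0$ this means that $\G$ is normed. A sufficient condition is
$|g^2|\geqslant2|g|-c$ for all $g$. Indeed, for any subadditive
$f:\G\to\R$,
\begin{equation}\label{Edoubling}
f(x^2)\geqslant2f(x)-c\ \ \forall x
\qquad\implies\qquad f-c\leqslant\bar f\leqslant f,
\end{equation}
because $f(x^{2^k})-c\geqslant2^k(f(x)-c)$; and
$f(x^n)\geqslant n\bar f(x)$ always holds.

\subsection{The transfer principle and some applications}

The case $c=0$ of the following result gives Theorem~\ref{Tintro}.

\begin{theorem}[Transfer principle]\label{Ttransfer}
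A metric semigroup $\G$ is normed up to $c$ if and only if there are a
real Banach space $\bb$ and a $1$-Lipschitz map $\Phi:\G\to\bb$ such
that for all $g,h\in\G$ and $n\geqslant1$,
\begin{equation}\label{Etransfer}
\Phi(g^n)=n\Phi(g),\quad
\|\Phi(gh)-\Phi(g)-\Phi(h)\|\leqslant c,\quad
|g|-c\leqslant\|\Phi(g)\|\leqslant|g|.
\end{equation}
The space $\bb$ can be taken separable if $\G$ is. When $c=0$, there is
moreover a choice $\bb=\bb(\G)$ such that every Lipschitz homomorphism
from $\G$ to a real Banach space equals $T\circ\Phi$ for a unique
bounded linear operator $T$.
\end{theorem}

The proof is in Section~\ref{Senvelope}. We first give three
applications, one of Theorem~\ref{Ttransfer} and two of
Theorem~\ref{Thb}.

\begin{example}[Random products]
Let $X_1,X_2,\dots$ be independent random variables in a separable
normed semigroup $\G$, and let $S_n:=X_1\cdots X_n$. Then
\[
|S_n|=\|\Phi(X_1)+\cdots+\Phi(X_n)\|
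\]
for all $n$ simultaneously. So results on the norms of sums of
independent vectors apply with unchanged constants, and no commutativity
is needed. For instance, if the $X_k$ are identically distributed and
$\be|X_1|<\infty$, then the strong law of large numbers in $\bb(\G)$
\cite{LT} identifies the drift:
\[
|S_n|/n\to\|\be\,\Phi(X_1)\|\qquad\text{almost surely}.
\]

Suppose instead that $X_k$ equals $g_k$ or $h_k$, each with probability
$\frac12$. Put $x_k:=\frac12(\Phi(g_k)-\Phi(h_k))$ and
$x_0:=\frac12\sum_{k=1}^n(\Phi(g_k)+\Phi(h_k))$. Then $|S_n|$ has the
law of $\|\sum_{k=0}^n\varepsilon_kx_k\|$, with independent uniform
signs $\varepsilon_k$. Hence $|S_n|$ satisfies the Khinchin--Kahane
inequality with the Banach space constants. In particular,
$\be|S_n|^2\leqslant2(\be|S_n|)^2$ by the theorem of Lata{\l}a and
Oleszkiewicz \cite{LO}. For Rademacher sums in normed groups this was
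observed in \cite{KR}.
\end{example}

The second application concerns the spectral radius $r$. It is called
\textit{permutable} on a semigroup of operators if $r(xyz)=r(yxz)$ there.
Longstaff and Radjavi \cite{LR} showed that submultiplicativity of $r$
implies permutability for certain semigroups on a Hilbert space,
including those consisting of compact operators and those consisting of
normal operators. No restriction is needed.

\begin{cor}\label{Cradius}
Let $\G$ be a multiplicative semigroup in a Banach algebra, and let
$K\geqslant1$. If $r(xy)\leqslant Kr(x)r(y)$ for all $x,y\in\G$, then
$r(xyz)\leqslant K^2r(yxz)$ for all $x,y,z\in\G$. If $K=1$, then $r$ is
permutable on $\G$ and is a pointwise maximum of multiplicative
functions $\G\to[0,\infty)$.
\end{cor}

\begin{proof}
Since $r(x^2)=r(x)^2$, the function $\log r$ is $(\log K)$-sublinear.
Apply \eqref{Eswap} and Theorem~\ref{Thb}.
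\end{proof}

For the third application, a \textit{seminorm} on a ring $R$ is a
function $N:R\to[0,\infty)$ with $N(0)=0$,
$N(x-y)\leqslant N(x)+N(y)$ and $N(xy)\leqslant N(x)N(y)$.

\begin{cor}\label{Cring}
Let $N$ be a seminorm on an associative ring $R$, with $N(x^2)=N(x)^2$
for all $x$. For every $g\in R$ with $N(g)>0$, there is a seminorm
$\chi\leqslant N$ such that $\chi(g)=N(g)$ and
$\chi(xy)=\chi(x)\chi(y)$ for all $x,y\in R$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{Thb} to $p=\log N$ on $(R,\cdot)$ with $c=0$, and put
$\chi:=e^\varphi$. Only the additive triangle inequality needs to be
checked. By \eqref{Erel},
$L(\gen{x_1}+\cdots+\gen{x_k})=p(x_1\cdots x_k)$. So by
Remark~\ref{Rlimit}, $\chi$ is a pointwise limit of functions that equal
$N$ or have the form $x\mapsto N(wx)/N(w)$. Each of these satisfies that
inequality.
\end{proof}

For commutative rings this is the well-known maximum principle for the
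Berkovich spectrum \cite[Theorem~1.3.1]{Be}. If $R$ has no nonzero
nilpotents and $N\equiv1$ on $R\setminus\{0\}$, the kernels of the
seminorms $\chi$ exhibit $R$ as a subdirect product of domains. This
recovers a theorem of Andrunakievich and Ryabukhin \cite{AR}.

\subsection{Banach space envelopes}\label{Senvelope}

\begin{proof}[Proof of Theorem~\ref{Ttransfer}]
If $\Phi$ exists, then
$|g^n|\geqslant\|\Phi(g^n)\|=n\|\Phi(g)\|\geqslant n(|g|-c)$.
Conversely, suppose $\G$ is normed up to $c$, and put
$p(g):=\lim_n|g^n|/n$. Then $|g|-c\leqslant p(g)\leqslant|g|$, so $p$ is
$c$-sublinear by Corollary~\ref{Cdefect}. Let $Q$ be the set of all
$1$-Lipschitz $c$-additive functions $\G\to\R$.\medskip

\noindent\textbf{Step 1.}
We claim that $p(g)=\max_{\varphi\in Q}|\varphi(g)|$ for every
$g\in\G$.

If $\varphi\in Q$, then $\varphi(g^n)=n\varphi(g)$ by
Proposition~\ref{Pswap}(1). Hence
\[
n|\varphi(g)|=|\varphi(g^{n+1})-\varphi(g)|
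\leqslant d(g,g^{n+1})=|g^n|,
\]
and so $|\varphi(g)|\leqslant p(g)$.

Now let $\varphi$ be the function constructed in the proof of
Theorem~\ref{Thb}, with $\varphi(g)=p(g)$. Since $p$ and $|\cdot|$
differ by at most $c$, we may replace $p$ by $|\cdot|$ in \eqref{EL}. By
\eqref{Elip}, for any (possibly empty) word $W$,
\[
\bigl||Wx^n|-|Wy^n|\bigr|\leqslant d(x^n,y^n)\leqslant n\,d(x,y).
\]
Thus $L(b+\gen x)\approx_{d(x,y)}L(b+\gen y)$ for all $b\in\PP$. By
Remark~\ref{Rlimit}, $\varphi(x)\approx_{d(x,y)}\varphi(y)$. As
$\varphi(g)$ is finite, $\varphi$ is real-valued and $1$-Lipschitz. So
$\varphi\in Q$, which proves the claim.\medskip

\noindent\textbf{Step 2.}
Define $\Phi:\G\to\ell_\infty(Q)$ by
$\Phi(g):=(\varphi(g))_{\varphi\in Q}$, and let $\bb$ be the closed
linear span of $\Phi(\G)$. Step~1 gives $\|\Phi(g)\|=p(g)$. The other
assertions in \eqref{Etransfer}, and the Lipschitz bound, hold in each
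coordinate. Since $\Phi$ is continuous, $\bb$ is separable if $\G$ is.

Finally, let $c=0$ and let $\Psi:\G\to\bb'$ be a Lipschitz homomorphism
into a real Banach space. After scaling, $\Psi$ is $1$-Lipschitz. Then
$\xi\circ\Psi\in Q$ for every functional $\xi$ on $\bb'$ of norm at most
$1$. Hence
\[
\Bigl\|\sum_it_i\Psi(g_i)\Bigr\|\leqslant
\Bigl\|\sum_it_i\Phi(g_i)\Bigr\|
\]
for all finite families $t_i\in\R$, $g_i\in\G$. So
$\Phi(g)\mapsto\Psi(g)$ extends uniquely to a bounded linear operator on
$\bb$.
\end{proof}

We next ask when $\Phi$ preserves all distances, and not only lengths.

\begin{example}\label{Xgraded}
Let $\G$ be any cancellative semigroup with a homomorphism
$\deg:\G\to(\Z_{>0},+)$. For $g\neq h$, set
\[
d(g,h):=\max\{1,\ |\deg g-\deg h|\}.
\]
This is a translation-invariant metric with $|g|=\deg g$, so $\G$ is
normed. The class includes free semigroups, as well as Malcev's
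semigroup \cite{Ma}, which embeds in no group.

It also includes the abelian semigroup
$\Z_{\geqslant0}^2\setminus\{0\}$ with $\deg(m,n)=m+n$. Here
$d(ne_1,ne_2)=1$ for all $n\geqslant1$. Every Lipschitz homomorphism
into a Banach space therefore identifies $e_1$ with $e_2$.
\end{example}

So with Definition~\ref{Dnormed}, the isometric embedding of
\cite[Theorem~3.3]{KR} can fail for abelian semigroups. The proof in
\cite{KR} uses the identity $d(g^n,h^n)=n\,d(g,h)$. This is automatic in
abelian normed groups, and it is the definition of ``normed'' used in
the appendix of that paper. With this reading the theorem is correct,
and commutativity need not be assumed.

\begin{prop}\label{Piso}
For a metric semigroup $\G$, the following are equivalent:
\begin{enumerate}
\item $\G$ has an isometric homomorphism into a real Banach space.
\item $d(g^2,h^2)=2d(g,h)$ for all $g,h\in\G$.
\item $\G$ is normed, and $\Phi:\G\to\bb(\G)$ is an isometry.
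\end{enumerate}
\end{prop}

\begin{proof}
Clearly $(3)\implies(1)\implies(2)$. Assume (2). Taking $h=g^2$ gives
$|g^2|=2|g|$, so $\G$ is normed. Since $(gh)^ng=g(hg)^n$, for $n$ a
power of $2$ we have
\[
n\,d(gh,hg)=d((gh)^n,(hg)^n)\leqslant2|g|.
\]
Thus $\G$ is abelian. It is cancellative by translation-invariance, so
it embeds in its group of differences $(A,+)$. As in \cite{KR}, the
formula $L(g-h):=d(g,h)$ gives a well-defined subadditive function on
$A$, and by (2) it is $0$-sublinear. Given $g,h\in\G$,
Lemma~\ref{Labelian} provides a homomorphism $M\leqslant L$ with
$M(g-h)=d(g,h)$. It is real-valued since $M(a)+M(-a)=0$, and its
restriction to $\G$ lies in $Q$. Hence
$\|\Phi(g)-\Phi(h)\|\geqslant d(g,h)$.
\end{proof}

\subsection{Nearly normed groups}

We close with the two stable forms of Theorem~\ref{Tpoly}. Write
$[x,y]:=xyx^{-1}y^{-1}$.

\begin{theorem}\label{Tgroups}
Let $\G$ be a group.
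\begin{enumerate}
\item Suppose $f:\G\to\R$ is subadditive and $f(x^2)\geqslant2f(x)-c$
for all $x$. Then $\bar f\leqslant f\leqslant\bar f+c$, and $\bar f$ is
a pointwise maximum of homogeneous quasimorphisms of defect at most $c$.
Moreover,
\[
f([x,y])\leqslant2c,\qquad\forall x,y\in\G.
\]

\item Suppose $d$ is a left-invariant metric on $\G$, and there is
$\kappa>1/2$ with $d(1,g^n)\geqslant\kappa n\,d(1,g)$ for all $g\in\G$
and $n\geqslant1$. Then $\G$ is abelian, and it has a homomorphism
$\Phi$ into a real Banach space such that
\[
\kappa\,d(g,h)\leqslant\|\Phi(g)-\Phi(h)\|\leqslant d(g,h),
\qquad\forall g,h\in\G.
\]

\item The constants $2$ and $1/2$ are optimal. The free group $F_2$ on
$a,b$ has a bi-invariant metric with $|[a,b]|=2$, such that
$|g^2|\geqslant2|g|-1$ and $|g^n|\geqslant n|g|/2$ for all $g\in F_2$
and $n\geqslant1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In part (2), put $f:=d(1,\cdot)$. In both (1) and (2), $\bar f$ is
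invariant under conjugation, because
$f(hx^nh^{-1})\leqslant f(x^n)+f(h)+f(h^{-1})$. Define
$f^*(x):=\sup_hf(hxh^{-1})$. Then $f^*\leqslant\bar f+c$ in case (1), by
\eqref{Edoubling}, and $f^*\leqslant\bar f/\kappa$ in case (2). So $f^*$
is real-valued, subadditive and cyclic, with $f^*\geqslant f$. Apply
\eqref{Ekey} to $f^*$ with $u=xyx^{-1}$ and $v=y^{-1}$. This gives
\begin{equation}\label{Ecomm}
2\bar f([x,y])\leqslant f^*([x,y^2]).
\end{equation}
Fix $x,y$ and let $t_k:=\bar f([x,y^{2^k}])$. Each $[x,y^m]$ is the
product of $x$ and a conjugate of $x^{-1}$. Hence
$t_k\leqslant f^*(x)+f^*(x^{-1})$ for all $k\geqslant0$.\medskip

\noindent(1) We have $\bar f\leqslant f^*\leqslant\bar f+c$, so
$\overline{f^*}=\bar f$. By Corollary~\ref{Cdefect}, $\bar f$ is
$c$-sublinear, and Theorem~\ref{Thb} gives the quasimorphisms. By
\eqref{Ecomm}, $2(t_k-c)\leqslant t_{k+1}-c$. As $(t_k)$ is bounded
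above, $t_0\leqslant c$. Therefore $f([x,y])\leqslant t_0+c\leqslant2c$.
\medskip

\noindent(2) Here \eqref{Ecomm} gives $2\kappa\,t_k\leqslant t_{k+1}$.
As $2\kappa>1$ and $(t_k)$ is bounded above, $t_0=0$. So $f([x,y])=0$,
and $\G$ is abelian. It follows that $\bar f$ is subadditive. Since
$\kappa f\leqslant\bar f\leqslant f$, the function
$(g,h)\mapsto\bar f(g^{-1}h)$ is a metric, and it makes $\G$ a normed
group. Theorem~\ref{Ttransfer} gives a homomorphism $\Phi$ with
$\|\Phi(g)-\Phi(h)\|=\bar f(g^{-1}h)$.\medskip

\noindent(3) We use two published results about $g\in[F_2,F_2]$. By
Bavard duality \cite{Ba}, $2\scl(g)$ is the supremum of $\varphi(g)$
over the homogeneous quasimorphisms of defect at most $1$. By the
theorem of Duncan and Howie \cite{DH}, $\scl(g)\geqslant1/2$ if
$g\neq1$. See \cite{Ca} for an account of both.

Let $Q'$ be the set of homogeneous quasimorphisms on $F_2$ of defect at
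most $1$ with $|\varphi(a)|,|\varphi(b)|\leqslant1$, and let
$p:=\sup_{\varphi\in Q'}|\varphi|$. Then $p$ is at most twice the usual
word length. It is $1$-sublinear, and invariant under conjugation and
inversion.

We claim that $p(g)\geqslant1$ for $g\neq1$. If $g\notin[F_2,F_2]$, use
the exponent sum of $a$ or of $b$. If $g\in[F_2,F_2]$, use the two
results above. Subtracting a homomorphism makes any $\varphi$ vanish at
$a$ and $b$, and changes neither its defect nor $\varphi(g)$.

Set $|1|:=0$ and $|g|:=p(g)+1$ for $g\neq1$. This function is
subadditive, so $d(g,h):=|g^{-1}h|$ is a bi-invariant metric. For
$g\neq1$,
\[
|g^2|=2|g|-1,\qquad|g^n|\geqslant np(g)\geqslant n|g|/2.
\]
Finally, $|[a,b]|\geqslant2$ by the claim, and $|[a,b]|\leqslant2$ by
part (1).
\end{proof}

Theorem~\ref{Ttransfer} shows that stability under an additive error
extends to semigroups. Stability under a multiplicative error does not,
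as our last example shows.

\begin{example}
Give $F_2$ the metric just constructed. Put $z:=[a,b]$, and choose
$\varphi\in Q'$ with $\varphi(z)>0$. For $K\geqslant1$, the set
$\G:=\{g:\varphi(g)\geqslant K\}$ is a metric semigroup. Since
$p\geqslant K$ on $\G$, it satisfies
\[
|g^n|\geqslant\frac K{K+1}\,n|g|,\qquad\forall g\in\G,\ n\geqslant1.
\]

Let $\Psi$ be any homomorphism from $\G$ to a Banach space. For
$g\in F_2$ and all large $m,n$, the elements $z^n,z^m,z^ng,gz^m$ lie in
$\G$. Splitting $z^ngz^m$ in two ways shows that
\[
\psi(g):=\Psi(z^ng)-\Psi(z^n)=\Psi(gz^m)-\Psi(z^m)
\]
is independent of large $m,n$. Clearly $\psi$ extends $\Psi$, and for
large $n$,
\[
\psi(g)+\psi(h)=\Psi(z^nghz^n)-2\Psi(z^n)=\psi(gh).
\]
Thus $\psi$ is a homomorphism on $F_2$, and so $\Psi$ vanishes on the
powers of $z$ that lie in $\G$. Hence for no $\kappa<1$ does the
condition $|g^n|\geqslant\kappa n|g|$ on a metric semigroup guarantee a
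homomorphism $\Psi$ with $\|\Psi(g)\|$ comparable to $|g|$.
\end{example}

\end{document}
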